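# One tree or many? Branch-and-bound, objective branching and objective space search on random knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** An exact method for a multi-objective integer program either grows one Branch-and-Bound (B&B) tree, possibly branching on objective values, or solves many single-objective problems with one tree each. We compare these approaches on random knapsack problems with $n$ items, fixed numbers $p\ge2$ of objectives and $m\ge1$ of constraints, independent uniform real coefficients and equal capacities proportional to $n$. We count nodes, and bounds come from linear relaxations without cuts. With high probability, the smallest tree has $n^{2(p-1)+m+o(1)}$ nodes. An explicit algorithm attains this size by variable branching alone, so no form of objective branching improves the exponent. Every objective space search based on convex monotone scalarizations needs $n^{3(p-1)+m-o(1)}$ nodes in total, and this is tight for $p\le3$. Up to $n^{o(1)}$, such a search therefore loses at least the square root of the number of non-dominated points. Between the two, splitting the search region into separately solved parts of diameter $n^{-\alpha}$, $0\le\alpha\le1$, has optimal cost $n^{(2+\alpha)(p-1)+m+o(1)}$.

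**Keywords:** multi-objective combinatorial optimization; branch & bound; objective branching; objective space search; probabilistic analysis

## 1 Introduction

A combinatorial problem with conflicting objectives is solved by listing its non-dominated points and proving that none is missing. Two families of general methods compete for this task, and they organize the proof in different ways.

*Objective space search* (OSS) passes a sequence of scalarized problems to a single-objective solver. Each call shows that some part of the objective space contains no feasible outcome. Much effort has gone into keeping the calls few and simple; see Kirlik and Sayın (2014), Dächert and Klamroth (2015), Klamroth, Lacour, and Vanderpooten (2015), and Tamby and Vanderpooten (2020).

*Decision space search* builds one Branch-and-Bound (B&B) tree and fathoms its nodes with bound sets (Sourd and Spanjaard, 2008; Przybylski and Gandibleux, 2017). For two objectives it has benefited greatly from branching on objective values (Stidsen, Andersen, and Dammann, 2014; Gadegaard, Nielsen, and Ehrgott, 2019; Parragh and Tricoire, 2019). Slicing the objective space into independent subproblems has also been successful (Stidsen and Andersen, 2018).

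Our starting point is the work of Forget, Gadegaard, Nielsen, Klamroth, and Przybylski (2020), who extend objective branching to three objectives. Their case for a single tree is that OSS throws its trees away and must repeat work. In their experiments, however, full objective branching tended to enlarge the tree, and OSS remained faster. Forget and Parragh (2022) later made B&B competitive on some problem classes. These studies leave three questions open. How much work does OSS repeat? How much can objective branching save? How finely should the objective space be divided?

Random instances make such questions precise. For one objective, Dyer and Frieze (1989) bound the integrality gap of random knapsack problems, and Dey, Dubey, and Molinaro (2023) deduce that B&B trees have polynomial size with good probability. Borst, Dadush, and Mikulincer (2023) treat further distributions. These are upper bounds with unspecified constants in the exponent, so they cannot rank two polynomial methods. For several objectives, Moitra and O'Donnell (2012) and Brunsch, Goyal, Rademacher, and Röglin (2014) bound the number of non-dominated points. That number does not determine the size of the trees.

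We answer the three questions for the multi-objective version of the Dyer–Frieze model, with $p\ge2$ objectives, $m\ge1$ constraints and equal capacities. We count nodes, use linear relaxations without cuts, and branch on variables or objective values. With high probability:

1. The smallest tree has $n^{2(p-1)+m+o(1)}$ nodes. The lower bound allows arbitrary objective branching and advance knowledge of the non-dominated set. The upper bound is attained by an algorithm that uses neither.
2. Every OSS with convex monotone scalarizations needs $n^{3(p-1)+m-o(1)}$ nodes, even if each of its trees is as small as possible. This is tight for $p\le3$.
3. Solving parts of diameter $n^{-\alpha}$ separately, $0\le\alpha\le1$, has optimal cost $n^{(2+\alpha)(p-1)+m+o(1)}$. Splitting thus leaves the exponent unchanged down to the scale of one item's profit, and raises it below that scale.

For three objectives and one constraint, ignoring factors $n^{o(1)}$, there are $n^4$ non-dominated points, one tree needs $n^5$ nodes, and OSS needs $n^7$.

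The reason is a difference of two scales. Just in front of the non-dominated set lie about $n^{2(p-1)}$ points, at mutual distance about $1/n$, each of which takes about $n^{p+m-1}$ nodes to exclude. One scalarization excludes only $n^{o(1)}$ of those in a unit cube. A node of a shared tree can serve all of them.

Section 2 defines the model and states the main theorem. Section 3 locates the search region by means of an entropy function. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 Definitions and notations

### 2.1 Random instances

Fix $p\ge2$, $m\ge1$ and $0<\beta<1/2$, and consider

$$P:\quad \min\{Cx\mid x\in\mathcal X\},\qquad \mathcal X=\{x\in\{0,1\}^n\mid Ax\leqq b\},\qquad b=\beta n\mathbf 1 .$$

The entries of $-C\in\mathbb R^{p\times n}$ and $A\in\mathbb R^{m\times n}$ are independent and uniform on $[0,1]$. Let $\mathcal X^{LP}$ be the linear relaxation of $\mathcal X$, let $\mathcal Y=C\mathcal X$, and let $\mathcal Y_N$ be its set of non-dominated points. The relations $\leqq$ and $<$ are componentwise. Put

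$$d=p-1,\qquad q=p+m-1,\qquad L=\ln n .$$

For vectors, $\|\cdot\|$ is the maximum norm and $|\cdot|$ is the 1-norm. Distances between outcomes use $\|\cdot\|$. Constants, including a generic $c>0$, depend only on $p,m,\beta$. We take $n$ large, and "w.h.p." means with probability tending to one.

For a finite set $\mathcal U\subset\mathbb R^p$, let $\mathcal A(\mathcal U)=\{z\mid \nexists\, y\in\mathcal U,\ y<z\}$. This is the union of the cones $u-\mathbb R^p_{\geqq}$ over the $O(|\mathcal U|^{\lfloor p/2\rfloor})$ local upper bounds $u$ of $\mathcal U$, which may have infinite components (Klamroth et al., 2015). We write

$$\mathcal A=\mathcal A(\mathcal Y_N),\qquad \mathcal A^\circ=\mathbb R^p\setminus(\mathcal Y+\mathbb R^p_{\geqq})\subseteq\mathcal A,\qquad \mathcal S_0=C\mathcal X^{LP}\cap\mathcal A^\circ .$$

### 2.2 Trees and decompositions

A *node* $\eta$ consists of a face $F(\eta)$ of $[0,1]^n$, obtained by fixing variables, and a region $R(\eta)\subseteq\mathbb R^p$. Its *search region* is

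$$\mathcal S(\eta)=C\big(\mathcal X^{LP}\cap F(\eta)\big)\cap R(\eta)\cap\mathcal A^\circ .$$

**Definition 1.** *A* B&B tree for $R$ *is a finite tree with root $([0,1]^n,R)$ in which every node $\eta$ is of one of three kinds.*

- *Variable branching: its two children keep the region and fix a free variable to 0 and to 1.*
- *Objective branching: its children keep the face, and their regions cover $\mathcal S(\eta)$.*
- *Leaf: $\mathcal S(\eta)=\emptyset$.*

Regions may overlap and have any shape. The covering condition follows from the inclusiveness property of Forget et al. (2020). Nodes fathomed by infeasibility, optimality or dominance are leaves, whichever upper bound set $\mathcal U\subseteq\mathcal Y$ was used. Fixing a variable by probing counts as a branching with one fathomed child.

**Definition 2.** *A* decomposition *is a finite family of regions covering $\mathcal S_0$, with a B&B tree for each. Its size is the total number of nodes.*

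- *It has* mesh $\delta$ *if $R\cap\mathcal S_0$ has diameter at most $\delta$ for every region $R$ of the family.*
- *It is an* objective space search *if every such $R$ lies in a convex set $R'$ with $R'=R'-\mathbb R^p_{\geqq}$ and $R'\cap\mathcal Y=\emptyset$.*

To motivate the last notion, consider $\min\{\chi(Cx)\mid x\in\mathcal X,\ Cx\leqq u\}$ with $\chi$ convex and non-decreasing. Some bounds may be strict or infinite. If the optimal value is $\chi^*\le\infty$, the call proves that $R=\{z\leqq u\mid \chi(z)<\chi^*\}$ misses $\mathcal Y$. The solver's variable branching tree is then a B&B tree for $R$.

This covers $\varepsilon$-constraint, weighted sum and Tchebycheff problems, with or without augmentation. It does not cover the disjunctive subproblems of Sylva and Crema (2004).

**Theorem 1.** *For the random problem $P$, the following statements hold w.h.p.*

*(a) Every B&B tree for $\mathbb R^p$ has at least $n^{2d+m-o(1)}$ nodes. Algorithm 1 below uses no objective branching and computes $\mathcal Y_N$. It creates at most $n^{2d+m+o(1)}$ nodes with Rule 1, and at most $n^{2d+m+1+o(1)}$ with any variable selection rule.*

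*(b) Every objective space search has size at least $n^{3d+m-o(1)}$. If $p\le3$, there is one of size $n^{3d+m+o(1)}$.*

*(c) For $0\le\alpha\le1$, the smallest decomposition of mesh $n^{-\alpha}$ has size $n^{(2+\alpha)d+m+o(1)}$.*

The ratio $n^d$ between (b) and (a) equals $|\mathcal Y_N|^{1/2}$ up to $n^{o(1)}$; see Remark 1.

## 3 An entropy description of the search region

Let $G$ be the matrix with the rows of $C$ followed by those of $A$. Its columns $g_j$ are uniform on $Q=[-1,0]^p\times[0,1]^m\subset\mathbb R^{q+1}$. Vectors in this space are written $y=(y^C,y^A)$. For a set $B$, put $\mu(B)=\operatorname{vol}(B\cap Q)$ and $N_k(B)=|\{j\le k\mid g_j\in B\}|$.

### 3.1 Reduced costs

The first lemma is a standard uniform estimate. Dey et al. (2023) use a version for slabs.

**Lemma 1.** *There is a constant $c_0$ such that w.h.p., for all $k\le n$ and all intersections $B$ of at most four half-spaces:*

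*(i) $k\mu(B)/2-c_0L\le N_k(B)\le 2k\mu(B)+c_0L$;*

*(ii) if $k\mu(B)\le L/u$ for an integer $2\le u\le L$, then $N_k(B)\le c_0L/\ln u$.*

*Proof.* Normalize the half-spaces and discretize their coefficients in steps of $n^{-2}$. This gives a fixed family of $n^{O(1)}$ sets such that each $B\cap Q$ lies between two members whose volumes differ by at most $1/n$.

A binomial variable with mean $M$ leaves $[M/2-s,\,2M+s]$ with probability at most $2e^{-s}$. It is at least $s$ with probability at most $(eM/s)^s$. For $M\le2L/u$, $s=c_0L/\ln u$ and $c_0\ge4$, the latter bound is at most $u^{-s/2}=n^{-c_0/2}$. A union bound with $c_0$ large proves both claims. □

We call $G$ *regular* if Lemma 1 holds, any $q+1$ columns are linearly independent, and every row sum of $A$ is at least $n/2-n^{2/3}$. This happens w.h.p.

Let $\Delta=\{\lambda\in\mathbb R^{q+1}_{\geqq}\mid|\lambda|=1\}$ be the set of *directions*, with distances measured by $|\cdot|$. Put

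$$\kappa=\frac{\min\{\beta,1/2-\beta\}}{10(p+m)},\qquad a=\frac{\kappa}{2(q+1)} .$$

A direction is *balanced* if $|\lambda^C|,|\lambda^A|\ge\kappa$.

Given $\lambda\in\Delta$, choose $i$ with $\lambda_i\ge1/(q+1)$, and let $t(g)\in\mathbb R^q$ be $g$ without its $i$th component. Then $(\lambda\cdot g,t(g))$ are coordinates on $\mathbb R^{q+1}$, and

$$\|g\|\le(q+1)\big(|\lambda\cdot g|+\|t(g)\|\big).\tag{1}$$

A slab $\{u\le\lambda\cdot g\le u'\}$ has measure $\mu$ at most $(q+1)(u'-u)$.

If $\lambda$ is balanced, then $g^0=(-|\lambda^A|\mathbf 1,|\lambda^C|\mathbf 1)$ satisfies $\lambda\cdot g^0=0$ and lies in $Q$ at distance at least $\kappa$ from the boundary. By (1),

$$|\lambda\cdot g|\le a,\quad\|t(g)-t(g^0)\|\le a\quad\Longrightarrow\quad g\in Q.\tag{2}$$

This has two consequences. The slab above has measure at least $c(u'-u)$ when $|u|,|u'|\le a$. Also, for $g$ uniform on $Q$ and conditioned on a value $\lambda\cdot g\in[-a,a]$, the density of $t(g)$ is at most $c_1=(2a)^{-q}$, and it is at least 1 on $t(g^0)+[-a,a]^q$.

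Let $x^\lambda_j=1$ if $\lambda\cdot g_j<0$ and $x^\lambda_j=0$ otherwise. Then $\psi(\lambda)=\lambda\cdot Gx^\lambda$ is the minimum of $\lambda\cdot Gx$ over $[0,1]^n$. Define the *excess*

$$E_k(\lambda,x)=\sum_{j\le k}|\lambda\cdot g_j|\,|x_j-x_j^\lambda|,\qquad E(\lambda,x)=E_n(\lambda,x)=\lambda\cdot Gx-\psi(\lambda).$$

A point cannot have small excess in two distant directions.

**Lemma 2.** *Let $G$ be regular, $\lambda$ balanced, $\lambda'\in\Delta$ and $\phi=|\lambda-\lambda'|$. For $x\in[0,1]^n$ and $k\le n$, either $k\phi=O(L)$ or $k\phi^2=O\big(E_k(\lambda,x)+E_k(\lambda',x)\big)$.*

*Proof.* With $v_0=\lambda_i'/\lambda_i\in[0,q+1]$ and $v=t(\lambda'-v_0\lambda)$, we have

$$\lambda'\cdot g=v_0\,\lambda\cdot g+v\cdot t(g),\qquad \phi\le2|v|.\tag{3}$$

Indeed, summing components gives $|1-v_0|\le|v|$.

Choose $\epsilon=\pm1$ with $\epsilon\,v\cdot t(g^0)\ge0$. On a corner subcube of $t(g^0)+[-a,a]^q$ of side $a/2$, we have $\epsilon\,v\cdot t\ge a\phi/4$. Put $u=a\phi/(16(q+1))$. If $t(g)$ is in this subcube and $-\epsilon\lambda\cdot g\in[u,2u]$, then $g\in Q$ by (2), and $\epsilon\lambda'\cdot g\ge u$ by (3).

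Hence $B=\{g\mid-\epsilon\lambda\cdot g\ge u,\ \epsilon\lambda'\cdot g\ge u\}$ has $\mu(B)\ge c\phi$. Each column in $B$ contributes at least $u$ to the sum of the two excesses. Apply Lemma 1(i). □

### 3.2 Entropy

We use maximum entropy product distributions, as Barvinok and Hartigan (2010) do for counting integer points. Let $h(u)=-u\ln u-(1-u)\ln(1-u)$ and $H(x)=\sum_jh(x_j)$. To a non-zero $\theta\in\mathbb R^{q+1}_{\geqq}$ we attach

$$\lambda=\frac{\theta}{|\theta|},\qquad r_j=\theta\cdot g_j,\qquad\pi_j=\frac1{1+e^{r_j}},\qquad\nu_j=\min\{\pi_j,1-\pi_j\}=|\pi_j-x_j^\lambda| .$$

Then $e^{-|r_j|}/2\le\nu_j\le e^{-|r_j|}$ and $\nu_j\le h(\pi_j)\le(1+|r_j|)e^{-|r_j|}$.

Let $\mathbb P_\theta$ be the product distribution on $\{0,1\}^n$ with mean $\pi$. With $f(r)=\ln(1+e^r)$, define the non-decreasing affine function

$$\ell_\theta(y)=\theta\cdot y+\sum_jf(-r_j).$$

For $x\in[0,1]^n$,

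$$\ell_\theta(Gx)=\sum_j\big[x_jf(r_j)+(1-x_j)f(-r_j)\big]=\sum_j\big[h(\pi_j)+r_j(x_j-\pi_j)\big],\tag{4}$$

and the two sums agree term by term. Since $f(r_j)=-\ln\pi_j$ and $f(-r_j)=-\ln(1-\pi_j)$, each term is a cross-entropy. Therefore

$$\ell_\theta(Gx)\ge H(x)\ge0,\qquad \ell_\theta(Gx)\ge-\ln\mathbb P_\theta(F)\ \text{ for every face }F\ni x.\tag{5}$$

**Lemma 3.** *There is a constant $\Gamma\ge1$ with the following property. Let $G$ be regular, $w\in\mathbb R^p$, $\sigma\in[0,1]$ and $s\in[L,2qL]$. Then there are $\tau\in\mathbb R$ and $\theta$ such that $\lambda$ is balanced, $n/(\Gamma L)\le|\theta|\le\Gamma n/L$, and $y=(w+\tau\mathbf 1,\,b-\sigma\mathbf 1)$ satisfies*

$$G\pi\leqq y,\qquad\theta\cdot G\pi=\theta\cdot y,\qquad H(\pi)=\ell_\theta(y)=s .$$

*Proof.* Minimize $\tau$ subject to $x\in[0,1]^n$, $Gx\leqq(w+\tau\mathbf 1,b-\sigma\mathbf 1)$ and $H(x)\ge s$. This convex program is strictly feasible at $x=\beta\mathbf 1/2$ with $\tau$ large. Let $\Lambda\geqq0$ and $\Lambda_0\ge0$ be optimal multipliers for the last two constraints. Then $|\Lambda^C|=1$.

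If $\Lambda_0=0$, an optimal $x$ is fractional only where $\Lambda\cdot g_j=0$. There are at most $q$ such columns, contradicting $H(x)\ge s$. So $\Lambda_0>0$. With $\theta=\Lambda/\Lambda_0$, the optimal $x$ minimizes $\theta\cdot Gx-H(x)$ and thus equals $\pi$. Complementary slackness and (4) give the displayed relations.

*Balance.* We have $|\pi-x^\lambda|\le s=O(L)$. Since $A\pi\leqq b$, the row sums of $A$ force at least $(1/2-\beta)n/2$ columns to satisfy $\lambda\cdot g_j\ge0$. By Lemma 1, $\mu\{\lambda\cdot g\ge0\}\ge(1/2-\beta)/5$.

On this set $\min_{k\le p}|g^C_k|\le|\lambda^A|/|\lambda^C|$, so its measure is at most $p|\lambda^A|/|\lambda^C|$. Hence $|\lambda^A|\ge\kappa$.

Some capacity constraint is therefore tight, and at least $\beta n/2$ columns satisfy $\lambda\cdot g_j<0$. The same reasoning gives $m|\lambda^C|/|\lambda^A|\ge\beta/5$, so $|\lambda^C|\ge\kappa$.

*Norm.* At least $cn\min\{1,1/|\theta|\}-c_0L$ columns have $|r_j|\le1$, and each contributes more than $1/2$ to $H(\pi)$. Hence $n/|\theta|=O(L)$.

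Suppose that $n/|\theta|\le\epsilon L$ with $\epsilon\le1$. For $u\ge1$, only $O(uL)$ columns have $|r_j|\le u$. So there is a constant $u_0$, independent of $\epsilon$, such that the columns with $|r_j|>u_0$ contribute at most $L/4$ to $H(\pi)$. If $\epsilon$ is a small enough constant, Lemma 1(ii) leaves at most $L/4$ other columns. Then $H(\pi)<L$, a contradiction. □

We call $\theta$ *admissible* if $\lambda$ is balanced and $n/(\Gamma L)\le|\theta|\le\Gamma n/L$. This does not depend on $G$. Put

$$\gamma=2q\Gamma L^2/n,\qquad\rho=L^{1.95}/n,\qquad K=0.1\ln L .$$

Since $\ell_\theta(y)\ge|\theta|(\lambda\cdot y-\psi(\lambda))$, every admissible $\theta$ satisfies

$$\ell_\theta(y)\le2qL,\quad Gx\leqq y\quad\Longrightarrow\quad E(\lambda,x)\le\lambda\cdot y-\psi(\lambda)\le\gamma.\tag{6}$$

The *core* of $\theta$ is $J=\{j\mid|r_j|\le K\}$, and we write $\tilde g_j=(r_j,t(g_j))$. If $G$ is regular and $\theta$ is admissible, then $O(uL)$ columns have $|r_j|\le u$, for every $u\ge1$. Summing over unit intervals gives

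$$|J|=O(KL),\qquad\sum_j(1+r_j^2)e^{-|r_j|}=O(L),\qquad\sum_{j\notin J}(1+|r_j|)e^{-|r_j|}=O(K^2L^{0.9})\le L^{0.91}.\tag{7}$$

The lower bound in Lemma 1(i) gives

$$\text{each of }(K,2K]\text{ and }[-2K,-K)\text{ contains at least }cKL\text{ of the }r_j.\tag{8}$$

### 3.3 A rounding theorem

Entropy slightly above $qL$ is enough to round a point with error about $1/n$. Less is needed if any point of a larger convex set is acceptable. The proof uses two known ideas: growing a set of subset sums (Lueker, 1998), and repairing errors with columns of small reduced cost (Dyer and Frieze, 1989).

**Theorem 2.** *W.h.p. the following holds for all admissible $\theta$. Let $y^1,\dots,y^M$ have mutual distances at least $L/n$ and satisfy $\theta\cdot y^l=\theta\cdot G\pi$ and $\|y^l-G\pi\|\le1$. If*

$$H(\pi)+\ln M\ge qL+L^{0.95},$$

*then some $x\in\{0,1\}^n$ has $Gx$ within distance $\rho$ of $\operatorname{conv}\{y^1,\dots,y^M\}$.*

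*Proof.* Fix an admissible $\theta$, the index $i$ defining $t$, a simplex $W\subset[-3,3]^q$, and $v\in\mathbb R^q$ with $\|v\|\le L^{0.92}$. Condition on values $r_1,\dots,r_n$ that satisfy (7), (8) and

$$H(\pi)+\ln\operatorname{vol}W\ge L^{0.94}.$$

Let $\bar\pi$ equal $\pi$ on $J$ and $x^\lambda$ elsewhere. We claim that, with probability $1-n^{-\omega(1)}$, some $x\in\{0,1\}^n$ satisfies

$$t\big(G(x-\bar\pi)\big)\in v+W,\qquad|\theta\cdot G(x-\pi)|\le L^{0.93}.\tag{9}$$

Under the conditioning, the vectors $t_j=t(g_j)$ are independent. Those with $|r_j|\le2K$ obey the density bounds following (2).

*Step 1: from entropy to volume.* Divide $J$ into $O(KL^{0.5})$ blocks of size at most $L^{0.5}$. Start with $V=-W$ and expose the blocks in turn.

For a block $I$, put $H_I=\sum_{j\in I}h(\pi_j)$. For $\xi\in\{0,1\}^I$, put $V_\xi=V+\sum_{j\in I}(\xi_j-\pi_j)t_j$. Call $\xi$ *typical* if

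$$\Big\|\sum_{j\in I}(\xi_j-\pi_j)\tilde g_j\Big\|_2\le L^{0.3}.$$

Under $\mathbb P_\theta$ this vector has second moment $O(L^{0.5})$, whatever the $t_j$ are. So the typical $\xi$ have total probability at least $1/2$. By (4), each has probability at most $e^{-H_I+L^{0.3}}$. We replace $V$ by the union $V'$ of the typical $V_\xi$, which never decreases the volume.

For $\xi\ne\xi'$, the shift between $V_\xi$ and $V_{\xi'}$ has density at most $c_1$. Since $\int\operatorname{vol}(V\cap(V+u))\,du=(\operatorname{vol}V)^2$, the sum

$$Z=\sum_{\xi\ne\xi'}\mathbb P_\theta(\xi)\mathbb P_\theta(\xi')\operatorname{vol}(V_\xi\cap V_{\xi'}),$$

taken over all assignments, has expectation at most $c_1(\operatorname{vol}V)^2$ given the earlier blocks.

Say that the block *fails* if $Z>e^{L^{0.7}}(\operatorname{vol}V)^2$. By Markov's inequality, the probability that at least $L^{0.4}$ blocks fail is at most

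$$2^{O(KL^{0.5})}\big(c_1e^{-L^{0.7}}\big)^{L^{0.4}}=n^{-\omega(1)}.$$

Assume that fewer blocks fail. For a block that does not fail, apply the Cauchy–Schwarz inequality to $\sum_{\xi\text{ typical}}\mathbb P_\theta(\xi)\mathbf 1_{V_\xi}$. This gives

$$\operatorname{vol}V'\ge\frac{(\operatorname{vol}V)^2/4}{e^{-H_I+L^{0.3}}\operatorname{vol}V+Z}\ge\frac18\min\big\{e^{H_I-L^{0.3}}\operatorname{vol}V,\ e^{-L^{0.7}}\big\}.$$

Suppose the final volume were below $e^{-L^{0.7}}/8$. Then the first term would be the minimum in every such block. The columns outside $J$ have entropy at most $L^{0.91}$, and the failing blocks at most $L^{0.9}$. The logarithm of the final volume would thus be at least

$$\ln\operatorname{vol}W+H(\pi)-L^{0.91}-L^{0.9}-O(KL^{0.8})>0,$$

a contradiction.

The final set lies within $O(KL^{0.8})$ of the origin. Hence some translate $o+Q_0$ of $Q_0=[0,a/2]^q$ contains a part of it of volume at least $e^{-2L^{0.7}}$. Keep this part as $V$.

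*Step 2: reaching the target.* By (8), we can form $cKL$ disjoint pairs $(j,j')$ with $r_j\in(K,2K]$ and $r_{j'}\in[-2K,-K)$. Switching both variables from their values in $x^\lambda$ adds the increment $\zeta=t_j-t_{j'}$. These increments are independent of each other and of Step 1. Their densities are at most $c_1$, and at least $a^q$ on $[-a,a]^q$.

Expose the pairs in batches of $k=2^{q+2}$. Put $c_2=(a^2/2)^{qk}$ and $c_3=c_2/(2kc_1)$. We maintain $V\subseteq o+Q_0$ and treat each batch by the first case that applies. An unsuccessful batch changes nothing.

- **If $\operatorname{vol}V<c_3$:** the batch succeeds if all its increments lie in $Q_0$ and the pairwise intersections of the sets $V+\zeta$ have total volume at most $k\operatorname{vol}V/2$. By Markov's inequality, this has probability at least $c_2-kc_1c_3=c_2/2$. The union of these sets then lies in $o+2Q_0$ and has volume at least $2^{q+1}\operatorname{vol}V$. Keep its part in the best of the $2^q$ subcubes. This doubles $\operatorname{vol}V$.
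- **If $\|v-o\|>a/2$:** the batch succeeds if its first increment is within $a/4$ of $\frac a2(v-o)/\|v-o\|$. Translate $V$ and $o$ by this increment. The distance $\|v-o\|$ falls by at least $a/4$.
- **Otherwise:** the batch succeeds if its first increment lies in $v-V\subseteq[-a,a]^q$. This has probability at least $a^qc_3$, and the process stops.

Given the past, each batch succeeds with probability at least a positive constant. The process stops after $O(L^{0.92})$ successes, and there are $\Omega(KL)$ batches. It therefore stops with probability $1-e^{-\Omega(KL)}=1-n^{-\omega(1)}$.

Tracing back gives an $x$ that is typical on each block and equals $x^\lambda$ outside $J$, except for one switched pair per success. It satisfies the first relation in (9). Moreover,

$$|\theta\cdot G(x-\pi)|\le O(KL^{0.8})+L^{0.91}+O(KL^{0.92})\le L^{0.93}.$$

This proves the claim.

*Step 3: uniformity.* For each $i$, take an $n^{-3}$-net, in the 1-norm, of the admissible $\theta$ with $\lambda_i\ge1/(q+1)$. Restrict the vertices of $W$ to $n^{-q-1}\mathbb Z^q$ and $v$ to $n^{-1}\mathbb Z^q$. There are $n^{O(1)}$ choices. So w.h.p. $G$ is regular and (9) is solvable for every choice that meets the entropy condition.

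Now let $\theta,y^1,\dots,y^M$ be as in the statement. By (1), the cubes $t(y^l)+[0,1/n]^q$ are disjoint. Hence the convex body

$$t\big(\operatorname{conv}\{y^l\}-G\pi\big)+[0,1/n]^q$$

has volume at least $Mn^{-q}$. Its largest inscribed simplex has a constant fraction of its volume. Rounding the vertices changes the volume by $O(n^{-q-1})$ and gives a grid simplex $W$ with $\operatorname{vol}W\ge cMn^{-q}$.

Passing to the nearest net vector changes $H(\pi)$ and $G\pi$ by $O(n^{-2})$, and $\theta\cdot G(x-\pi)$ by $O(1/n)$. For that vector, take $v$ nearest to $t(G(\pi-\bar\pi))$, which has norm at most $L^{0.91}$ by (7).

Then (9) gives $x$ and a point $y\in\operatorname{conv}\{y^l\}$ with $\|t(Gx-y)\|=O(1/n)$ and $|\lambda\cdot(Gx-y)|=O(L^{1.93}/n)$. By (1), $\|Gx-y\|\le\rho$. □

From now on, we assume that $G$ is regular and satisfies the conclusion of Theorem 2. Put

$$s_+=qL+(\Gamma+1)L^{0.95},\qquad s_-=qL-L^{0.95},\qquad\text{so that}\quad e^{s_\pm}=n^{q+o(1)}.$$

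**Proposition 1.** *For every $z\in\mathcal A$ there is an admissible $\theta$ with $\ell_\theta(z,b)\le s_+$.*

*Proof.* Apply Lemma 3 with $w=z$, $\sigma=\rho$ and $s=qL+L^{0.95}$. Theorem 2 with $M=1$ and $y^1=G\pi$ gives $x\in\{0,1\}^n$ with

$$Gx\leqq y+\rho\mathbf 1=(z+(\tau+\rho)\mathbf 1,\ b).$$

Thus $x$ is feasible, and $z\in\mathcal A$ implies $\tau+\rho\ge0$. Hence $\ell_\theta(z,b)\le\ell_\theta(y+\rho\mathbf 1)=s+\rho|\theta|\le s_+$. □

If $z\in C\mathcal X^{LP}$, then $\ell_\theta(z,b)\ge0$ by (5). Proposition 1 therefore shows that the search region is thin:

$$z\in C\mathcal X^{LP},\quad z+\tau\mathbf 1\in\mathcal A\quad\Longrightarrow\quad\tau\le\gamma/\kappa.\tag{10}$$

### 3.4 Counting shallow points

**Definition 3.** *A point $x\in[0,1]^n$ is* $s$-shallow with direction $\lambda$ *if $\ell_\theta(y)\le s$ for some admissible $\theta=|\theta|\lambda$ and some $y\geqq Gx$ with $y^C=Cx$ and $\|y^A-b\|\le1$.*

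For $w\in\mathbb Z^d\times\{0\}$ with $\|w\|\le n$, define the *tube*

$$T_w=w+\big([0,1)^d\times\{0\}\big)+\mathbb R\mathbf 1 .$$

These $O(n^d)$ tubes cover $[-n,0]^p$. Let $\lambda_w\in\Delta$ be a normalized optimal dual solution of

$$\min\{\tau\mid Gx\leqq(w+\tau\mathbf 1,b),\ x\in[0,1]^n\}.\tag{11}$$

**Lemma 4.** *Let $G$ be regular. For each tube there is a set $\Theta_w$ of $L^{O(1)}$ non-negative vectors, each of 1-norm at least $n/(\Gamma L)$, with the following property. If $x$ is $s$-shallow with direction $\lambda$, $s\le2qL$ and $Cx\in T_w$, then $|\lambda-\lambda_w|=O(L/n)$, and $\ell_{\theta'}(Gx)\le s+1$ for some $\theta'\in\Theta_w$.*

*Proof.* Let $\hat\tau$ be the value of (11) and $\hat y=(w+\hat\tau\mathbf 1,b)$. Duality gives $\lambda_w\cdot\hat y=\psi(\lambda_w)$. Feasibility gives $\lambda\cdot\hat y\ge\psi(\lambda)$, so $\lambda\cdot(y-\hat y)\le\gamma$ by (6).

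Write $y-\hat y=(\tau\mathbf 1,0)+\zeta$ with $\|\zeta\|\le1$. Balance implies $\tau\le2/\kappa$. The vector

$$u=(\max\{\tau,-1/\kappa\}\mathbf 1,0)+\zeta$$

then satisfies $u\geqq y-\hat y$, $\|u\|=O(1)$ and $\lambda\cdot u\le\gamma$. With $\phi=|\lambda-\lambda_w|$, we obtain

$$E(\lambda_w,x)\le\lambda_w\cdot(y-\hat y)\le\lambda_w\cdot u\le\gamma+O(\phi).$$

Also $E(\lambda,x)\le\gamma$. Lemma 2 now gives $\phi=O(L/n)$.

Let $\Theta_w$ consist of all products $\varrho\lambda'$ of the following form. The direction $\lambda'$ belongs to a $1/(nL)$-net of the directions within $L^2/n$ of $\lambda_w$. The scalar $\varrho$ is a power of $1+L^{-2}$ in $[n/(\Gamma L),2\Gamma n/L]$.

Choose $\lambda'$ nearest to $\lambda$, and choose $\varrho$ with $|\theta|\le\varrho\le(1+L^{-2})|\theta|$. We have $f(kr)\le kf(r)$ for real $k\ge1$, and $f(r+\delta)\le e^{|\delta|}f(r)$. By (4),

$$\ell_{\varrho\lambda'}(Gx)\le\big(1+O(L^{-2})\big)\ell_\theta(Gx)\le s+1 .\qquad\square$$

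Put $\Theta=\bigcup_w\Theta_w$, so that $|\Theta|\le n^dL^{O(1)}$. By (5), a face containing an $s$-shallow point has probability at least $e^{-s-1}$ under some member of $\Theta$. This gives the following bound.

**Corollary 1.** *Let $G$ be regular and $s\le2qL$. A family of disjoint faces, each containing an $s$-shallow point, has at most $|\Theta|e^{s+1}$ members. If the outcomes of these points lie in $T_w$, it has at most $|\Theta_w|e^{s+1}$ members.*

## 4 Upper bounds

A point $x\in\mathcal X^{LP}$ is *critical* if $Cx\in\mathcal A$. A node is critical if its face contains such a point. By Proposition 1, critical points are $s_+$-shallow.

### 4.1 Node selection

With one objective, best-bound selection never branches on a node whose bound is worse than the optimum. Algorithm 1 has the corresponding property for bound sets. Its key resembles the weighted sum rule of Forget and Parragh (2022), but it is minimized only over the part of the relaxation that is not yet strictly dominated.

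> **Algorithm 1** Best-first multi-objective B&B
>
> **Step 0:** Set $\mathcal U=\emptyset$ and open the root node.
>
> **Step 1:** Give each open node $\eta$ the key $\min\{\mathbf 1\cdot Cx\mid x\in\mathcal X^{LP}\cap F(\eta),\ Cx\in\mathcal A(\mathcal U)\}$. Fathom the nodes with infinite key. If no node remains open, return $\mathcal U$.
>
> **Step 2:** Select and close a node of smallest key.
>
> **Step 3:** If all its variables are fixed, add its outcome to $\mathcal U$ and remove dominated points. Otherwise, branch on a free variable and open both children. Go to Step 1.

A key is found by solving one linear program per local upper bound.

**Proposition 2.** *Algorithm 1 returns $\mathcal Y_N$ and selects only critical nodes.*

*Proof.* At Step 1, each feasible solution either lies in an open node or has an outcome weakly dominated by $\mathcal U$. This proves correctness.

Let $x$ attain the key of the selected node, and suppose that $Cx'<Cx$ for some $x'\in\mathcal X$. Since $Cx\in\mathcal A(\mathcal U)$, no point of $\mathcal U$ weakly dominates $Cx'$. So $x'$ lies in an open node whose key is at most $\mathbf 1\cdot Cx'<\mathbf 1\cdot Cx$. This contradicts the selection. □

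Nodes of equal depth have disjoint faces. By Corollary 1, each depth has at most $n^{d+q+o(1)}$ critical nodes. As $d+q=2d+m$, this proves the bound for arbitrary rules in Theorem 1(a).

### 4.2 Variable selection

We now remove the factor $n$ that comes from the number of depths. The *$\hat\lambda$-order* lists variables by non-increasing $|\hat\lambda\cdot g_j|$.

**Lemma 5.** *Let $\mathcal C$ be a set of points that are $s_+$-shallow with directions within $L^4/n$ of $\hat\lambda\in\Delta$. Starting from any face, branch on its free variables in $\hat\lambda$-order. At most $n+1$ of the resulting faces meet $\mathcal C$ and have more than $L^5$ free variables.*

*Proof.* Let $|\hat\lambda\cdot g_j|>2L^4/n$, and let $x\in\mathcal C$ have direction $\lambda$. Then $\lambda\cdot g_j$ has the sign of $\hat\lambda\cdot g_j$ and absolute value above $\gamma$. By (6), $x_j\ne1-x^{\hat\lambda}_j$.

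While we branch on such variables, the faces meeting $\mathcal C$ therefore form a path. The other variables come last, and Lemma 1 bounds their number by $O(L^4)$. □

**Rule 1.** *Let $k=\lceil n/L^2\rceil$. Branch first on $x_1,\dots,x_k$. At a node of depth $k$ with fixed values $\bar x$, choose $\hat\lambda\in\Delta$ minimizing*

$$E_k(\lambda,\bar x)=\sum_{j\le k}\max\{0,(2\bar x_j-1)\lambda\cdot g_j\}.$$

*Use the $\hat\lambda$-order below that node.*

The choice of $\hat\lambda$ is a linear program.

*Proof of the upper bound for Rule 1 in Theorem 1(a).* A critical node has probability at least $e^{-s_+-1}$ under some $\theta'\in\Theta$. Every fixed variable with $|\theta'\cdot g_j|>2qL$ must then take its more likely value.

The slab $|\theta'\cdot g|\le2qL$ has measure $O(L^2/n)$. By Lemma 1(ii) with $u=\lfloor\sqrt L\rfloor$, it contains $O(L/\ln L)$ of the first $k$ columns. Each depth up to $k$ thus has at most $|\Theta|2^{O(L/\ln L)}=n^{d+o(1)}$ critical nodes.

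Let $x$ be a critical point with direction $\lambda$ in a node of depth $k$. Then $E_k(\hat\lambda,x)\le E_k(\lambda,x)\le\gamma$, and Lemma 2 gives

$$|\lambda-\hat\lambda|=O\big(L/k+\sqrt{\gamma/k}\big)=O(L^3/n).$$

By Lemma 5, the whole tree has at most $n^{d+1+o(1)}$ critical nodes with more than $L^5$ free variables. The other critical nodes occupy at most $L^5+1$ depths, so there are at most $n^{d+q+o(1)}$ of them. Each selected node creates at most two children. □

A multi-objective node costs more than a single-objective one. The following listing procedure shows that the exponent $2d+m$ can also be reached in running time. Unlike Algorithm 1, it does not certify its output.

**Corollary 2.** *There is an algorithm that w.h.p. returns $\mathcal Y_N$ after $n^{2d+m+o(1)}$ operations on real numbers, including evaluations of $\exp$ and $\ln$.*

*Proof.* Problem (11) has a fixed number of constraints besides variable bounds, so it is solvable in $O(n)$ operations (Zemel, 1984). This gives $\Theta$.

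For each $\theta\in\Theta$, list all binary $x$ with $\ell_\theta(Gx)\le s_++1$. There are at most $e^{s_++1}$ of them. They arise from $x^\lambda$ by switching some of $O(L^2)$ variables, where switching $x_j$ adds $|r_j|$ to $\ell_\theta$. After $O(n)$ preprocessing, backtracking produces each switch set and its image in $L^{O(1)}$ operations.

Every efficient solution is critical and is therefore listed. Discard the infeasible solutions and filter the rest. Filtering $N$ vectors takes $O(N\log^pN)$ operations (Kung, Luccio, and Preparata, 1975). □

### 4.3 Decompositions

*Proof of the upper bound in Theorem 1(c).* Tile $\mathbb R^p$ by cubes of side $\delta=n^{-\alpha}$. The cubes meeting $[-n,0]^p$ form $O((n/\delta)^d)$ chains in direction $\mathbf 1$. By (10), only $O(L^2)$ cubes of each chain meet $\mathcal S_0$. Each cube meets $O(1)$ tubes. Take the intersections of these cubes with the tubes as regions.

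For a region $R\subseteq T_w$, let $\mathcal C$ be the set of critical points with outcome in $R$. Branch in $\lambda_w$-order, and stop at faces that miss $\mathcal C$ or are single points. These are leaves in the sense of Definition 1.

By Lemmas 4 and 5 and Corollary 1, this tree has $O(n+L^5|\Theta_w|e^{s_+})=n^{q+o(1)}$ nodes. The total is $n^{(1+\alpha)d+q+o(1)}$. □

*Proof of the upper bound in Theorem 1(b).* We use two published results.

- Take any subset of $\{0,1\}^n$, one arbitrary objective, and $d$ linear objectives with independent coefficients of bounded density on $[-1,1]$. The expected number of non-dominated points is $O(n^{2d})$ (Moitra and O'Donnell, 2012).
- For $p\le3$, a set of $N$ non-dominated points has at most $2N+1$ local upper bounds (Dächert and Klamroth, 2015; Klamroth et al., 2015).

Condition on $A$ and the last row of $C$. The first result and Markov's inequality give $|\mathcal Y_N|\le n^{2d}L$ w.h.p.

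Take the regions $\{z\mid z<u\}$, where $u$ is a local upper bound of $\mathcal Y_N$ with infinite components replaced by 1. They miss $\mathcal Y$ and cover $\mathcal S_0$.

Since $u\in\mathcal A$, Proposition 1 supplies one $\theta$ for which all $x\in\mathcal X^{LP}$ with $Cx<u$ are $s_+$-shallow. Branch in $\lambda$-order and stop as above. By Lemma 5 and (5), the tree has $O(n+L^5e^{s_+})$ nodes. The total is $n^{2d+q+o(1)}$. □

## 5 Lower bounds

We construct many points of $\mathcal S_0$ with entropy $s_-$. We show that each requires about $e^{s_-}$ nodes, and then bound how often a node can be reused.

### 5.1 Test points

For $0<u<1$, consider the direction $\lambda=((1-u)\mathbf 1/p,\ u\mathbf 1/m)$. By symmetry, $\mathbb E[Ax^\lambda]=n\beta(u)\mathbf 1$. The function $\beta(u)$ is continuous, with limits $1/2$ at 0 and 0 at 1. So there is a fixed $\lambda^*>0$ such that $x^*=x^{\lambda^*}$ satisfies $\|Ax^*-b\|\le n^{2/3}$ w.h.p. We assume this from now on.

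**Lemma 6.** *There is a constant $\epsilon>0$ such that, if $\|w-Cx^*\|\le\epsilon n$ in Lemma 3, then all components of $\theta$ are at least $cn/L$, and $G\pi=y$.*

*Proof.* Write $y-Gx^*=(\tau\mathbf 1,0)+\zeta$ with $\|\zeta\|\le\epsilon n$. Since $\lambda^*\cdot y\ge\psi(\lambda^*)=\lambda^*\cdot Gx^*$, we have $\tau\ge-O(\epsilon n)$. By (6),

$$E(\lambda,x^*)\le\lambda\cdot(Gx^*-y)+\gamma\le O(\epsilon n).$$

Also $E(\lambda^*,x^*)=0$. Lemma 2 gives $|\lambda-\lambda^*|=O(\sqrt\epsilon)$, so $\lambda\geqq\lambda^*/2$ for small $\epsilon$. Finally, $\theta>0$, $G\pi\leqq y$ and $\theta\cdot G\pi=\theta\cdot y$ force $G\pi=y$. □

Let $w$ range over the points of $Cx^*+(L^3/n)(\mathbb Z^d\times\{0\})$ within distance $\epsilon n$ of $Cx^*$. Apply Lemma 3 with $\sigma=0$ and $s=s_-$, and call $z=w+\tau\mathbf 1$ a *test point*. Its associated vectors $\theta$ and $\pi$ satisfy

$$G\pi=(z,b),\qquad H(\pi)=s_- .$$

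The set $\mathcal Z$ of test points has $|\mathcal Z|\ge c(n^2/L^3)^d$. Distinct test points are at distance at least $L^3/(2n)$, even after each is shifted arbitrarily along $\mathbf 1$. A set of diameter $\delta\ge1/n$ contains $O((n\delta)^d)$ of them.

For $z\in\mathcal Z$ and $x\in\mathcal X$, we also have

$$Cx\leqq z+(2\gamma/\kappa)\mathbf 1\quad\Longrightarrow\quad\|Gx-(z,b)\|=O(\gamma).\tag{12}$$

Indeed, $y=(z+(2\gamma/\kappa)\mathbf 1,b)$ satisfies $y\geqq Gx$ and $\theta\cdot(y-Gx)\le\ell_\theta(y)=O(L)$. Lemma 6 then bounds each component of $y-Gx$.

**Remark 1.** By (10) and (12), every test point has a non-dominated point within distance $O(\gamma)$, and these points are distinct. Together with the Moitra–O'Donnell bound, this gives $|\mathcal Y_N|=n^{2d+o(1)}$ w.h.p.

**Lemma 7.** *W.h.p. at least half of the test points belong to $\mathcal S_0$.*

*Proof.* All test points lie in $C\mathcal X^{LP}$. Let $\mathcal B$ be the set of binary $x$ such that $\|Ax-b\|\le L^3/n$ and $\ell_\theta(Gx)\le s_-$ for some admissible $\theta$.

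If $x\in\mathcal X$ and $Cx\leqq z\in\mathcal Z$, then $x\in\mathcal B$ by (12). By (12) again, $Cx$ weakly dominates no other test point. It suffices to show that $|\mathcal B|\le|\mathcal Z|/2$ w.h.p.

We return to the unconditioned distribution of $G$. Put $B_0=[-1,-1/2]^p\times[0,\kappa/4]^m$, and let $j_0$ be the first index with $g_{j_0}\in B_0$. It exists w.h.p. Form $G'$ by resampling this column uniformly in $B_0$. Then $G'$ has the same distribution as $G$. Given $G'$, the original column $g_{j_0}$ is uniform in $B_0$.

For admissible $\theta$ and $g\in B_0$, we have $\theta\cdot g\le-\kappa|\theta|/4$. By (4), every $x\in\mathcal B$ therefore has $x_{j_0}=1$ and is $(s_-+1)$-shallow for $G'$.

If $G'$ is regular, Corollary 1 leaves at most $n^dL^{O(1)}e^{s_-}$ such candidates, and they are determined by $G'$. Given $G'$, each candidate satisfies $\|Ax-b\|\le L^3/n$ with probability $O((L^3/n)^m)$. Hence

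$$\mathbb E\big[\,|\mathcal B|\ \big|\ G'\big]\le n^{d+q-m}L^{O(1)}e^{-L^{0.95}}=o\big((n^2/L^3)^d\big),$$

because $q-m=d$. Markov's inequality completes the proof. □

### 5.2 The cost of excluding a test point

Fix a test point $z$ with its vectors $\theta$, $\pi$ and $\tilde g_j$. If a face $F$ fixes the variables $j\in I$ to values $x_j$, put

$$D(F)=\sum_{j\in I}(x_j-\pi_j)\tilde g_j .$$

**Definition 4.** *The face $F$ is a* witness *for $z$ if $\|D(F)\|_2\le L^{0.6}$ and no $x\in F$ satisfies $Gx=(z,b)$.*

**Lemma 8.** *(i) A witness $F$ for $z$ has $\mathbb P_\theta(F)\le n^{-q+o(1)}$.*

*(ii) If $F$ is a witness for both $z$ and $z'$, then $\|z-z'\|\le L^2$.*

*Proof.* We first show that large subsets of the core $J$ are spread in all directions. Let $\|v\|_2=1$. The map $g\mapsto\tilde g=(\theta\cdot g,t(g))$ multiplies volumes by at least $cn/L$. Hence

$$n\,\mu\{g\mid|\theta\cdot g|\le K,\ |v\cdot\tilde g|\le L^{-0.1}\}=O(K^qL^{0.9})\le L^{0.95}.$$

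Put $k_0=42c_0L/\ln L$. By Lemma 1(ii) with $u=\lfloor L^{0.05}\rfloor$, this set contains at most $k_0/2$ columns. On $J$ we have $\nu_j\ge L^{-0.1}/2$. Consequently, for every $J'\subseteq J$ with $|J'|\ge k_0$ and every $v$,

$$\sum_{j\in J'}\nu_j|v\cdot\tilde g_j|\ge L^{0.7}\|v\|_2.\tag{13}$$

(i) Suppose that the set $J'$ of free core variables of $F$ has at least $k_0$ elements. The left side of (13) is the support function of $\{\sum_{j\in J'}u_j\tilde g_j\mid|u_j|\le\nu_j\}$. This convex set therefore contains $-D(F)$.

Choose the corresponding $u_j$. Set $x_j=\pi_j+u_j$ on $J'$ and $x_j=\pi_j$ on the other free variables. This gives $x\in F$ with $Gx=G\pi$, a contradiction.

So fewer than $k_0$ core variables are free. By (4),

$$-\ln\mathbb P_\theta(F)=\sum_{j\in I}h(\pi_j)+\sum_{j\in I}r_j(x_j-\pi_j).$$

By (7), this lies between $s_--k_0-L^{0.91}-L^{0.6}$ and $s_-+L^{0.6}$. The lower estimate proves (i).

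(ii) Let primes refer to $z'$, and choose $v$ such that $\theta'\cdot g=v\cdot\tilde g$ for all $g$. Then

$$v\cdot D(F)=\sum_{j\in I}|r'_j|\,|x_j-x^{\lambda'}_j|-\sum_{j\in I}|r'_j|\,|\pi_j-x_j^{\lambda'}| .$$

The first sum is at most $-\ln\mathbb P_{\theta'}(F)\le2qL$, by the upper estimate in (i).

The core carries entropy at least $s_--L^{0.91}$, so $|J|\ge L$ and $|I\cap J|\ge k_0$. By (13), the second sum is at least $L^{0.7}\|v\|_2$. Thus

$$-L^{0.6}\|v\|_2\le2qL-L^{0.7}\|v\|_2,$$

and $\|v\|_2=O(L^{0.3})$. Dividing $\theta'\cdot g=v\cdot\tilde g$ by $|\theta'|$ and using (3) gives $|\lambda-\lambda'|=O(L^{1.3}/n)$.

The points $x^\lambda$ and $x^{\lambda'}$ differ only where $|\lambda\cdot g_j|\le|\lambda-\lambda'|$. By Lemma 1, there are $O(L^{1.3})$ such indices. By (7), both $|\pi-x^\lambda|$ and $|\pi'-x^{\lambda'}|$ are $O(L)$. Hence $\|z-z'\|\le|\pi-\pi'|\le L^2$. □

**Proposition 3.** *Let $z\in R\cap\mathcal S_0$ be a test point. Every B&B tree for $R$ has at least $n^{q-o(1)}$ nodes whose faces are witnesses for $z$.*

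*Proof.* Draw $X$ from $\mathbb P_\theta$ and walk down the tree. At a variable branching, follow $X$. At an objective branching, take the first child whose region contains $z$. Stop as soon as the face contains no $x$ with $Gx=(z,b)$.

Before the walk stops, $z$ belongs to the search region of the current node. That node is therefore not a leaf, and the required child exists.

Along the walk, $D(F)$ is a martingale, since each step reveals at most one new component of $X$. By (7), the final face satisfies

$$\mathbb E\|D(F)\|_2^2\le\sum_j\pi_j(1-\pi_j)\|\tilde g_j\|_2^2=O(L).$$

It is thus a witness with probability $1-O(L^{-0.2})$. By Lemma 8(i), the walk ends at any given witness with probability at most $n^{-q+o(1)}$. □

### 5.3 The reach of one scalarization

**Lemma 9.** *Let $R=R-\mathbb R^p_{\geqq}$ be convex and disjoint from $\mathcal Y$. Any subset of $R$ of diameter at most $1/2$ contains at most $\exp((\Gamma+2)L^{0.95})=n^{o(1)}$ test points.*

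*Proof.* Let $z^1,\dots,z^M$ be these test points. Apply Lemmas 3 and 6 to the grid point $w$ of $z^1$, now with $\sigma=\rho$ and $s=s_--\Gamma L^{0.95}$. Let $\theta$ and $\pi$ be the resulting vectors.

Choose $\tau_l$ so that $y^l=(z^l-\tau_l\mathbf 1,\ b-\rho\mathbf 1)$ satisfies $\theta\cdot y^l=\theta\cdot G\pi$. Then $y^1=G\pi$ and $|\tau_l-\tau_1|\le\|z^l-z^1\|$. So $\|y^l-G\pi\|\le1$, and the $y^l$ have mutual distances at least $L^3/(2n)$.

By (5), $\ell_\theta(z^l,b)\ge s_-$, whereas $\ell_\theta(y^l)=s$. Hence

$$\tau_l|\theta^C|+\rho|\theta^A|\ge\Gamma L^{0.95}\ge\rho|\theta| ,$$

and so $\tau_l\ge\rho$.

If $\ln M\ge(\Gamma+2)L^{0.95}$, Theorem 2 applies. It gives a binary $x$ with $Gx\leqq(z,b)$ for some $z\in\operatorname{conv}\{z^l\}\subseteq R$. Then $Cx\in R\cap\mathcal Y$, a contradiction. □

*Proof of the lower bounds in Theorem 1.* A tree for $\mathbb R^p$ is a decomposition with one region, so consider any decomposition. Assign each test point in $\mathcal S_0$ to one region containing it.

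Count the pairs $(z,\eta)$ in which $\eta$ belongs to the tree of the region assigned to $z$ and $F(\eta)$ is a witness for $z$. By Lemma 7 and Proposition 3, there are at least $n^{2d+q-o(1)}$ pairs.

By Lemma 8(ii), the test points paired with one node form a subset of a single region, of diameter at most $L^2$. Their number is at most:

- $O((nL^2)^d)$ for any decomposition;
- $n^{o(1)}$ for an objective space search, by Lemma 9 applied to $O(L^{2p})$ cubes of side $1/2$;
- $O(n^{(1-\alpha)d})$ for a decomposition of mesh $n^{-\alpha}$.

Dividing, and using $q=d+m$, gives the lower bounds in (a), (b) and (c), respectively. □

## 6 Conclusion

On uniform random knapsack problems, the repeated work that motivated Forget et al. (2020) has a definite size. Objective space search with convex monotone scalarizations needs at least $|\mathcal Y_N|^{1/2-o(1)}$ times as many nodes as one well-built tree. The exponent $1/2$ is exact for two and three objectives.

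Objective branching cannot lower the exponent of the best tree. Dividing the objective space into independent subproblems preserves that exponent down to parts of unit diameter, and finer divisions progressively give up the sharing of nodes. This suggests a natural scale for parallel and hybrid methods.

The results are asymptotic, and our error terms decay slowly. They do not predict which implementation is faster at current instance sizes. The lower bounds do not cover cutting planes, convex hull bound sets, or integer data of small range such as those used by Forget et al. (2020). We have not proved that Theorem 1(b) is tight for $p\ge4$. Assignment and facility location problems, whose number of constraints grows with $n$, are natural next cases.
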